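\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\lone}{$\mathcal{L}_1$}
\newcommand{\II}{\mathbb{I}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Linf}[1]{\lVert #1 \rVert_{\mathcal{L}_\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Performance Bounds for \lone{} Adaptive Control
with Switching Reference Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Snyder, Zhao and Hovakimyan
that compares a switched \lone{} adaptive system with its non-adaptive
reference system. The setting is theirs: the input matrices have bounded left
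inverses, the predictor is reset at each switch, and the reference system
satisfies a multiple Lyapunov function condition with a sufficiently large
positive (average) dwell time. One change of variables expresses the tracking
error exactly in terms of the prediction error. State and input bounds of
order $\Gamma^{-1/2}$ in the adaptation gain $\Gamma$ follow, with an explicit
constant. A scalar example shows that this order is optimal for both signals,
so the constants in the original statement, which displays $\Gamma^{-1}$, must
depend on $\Gamma$.
\end{abstract}

\begin{keyword}
Adaptive control, Switched systems, Dwell time, Transient performance.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The response that is wanted from an aircraft changes with the flight
condition, and a switched reference model is a natural way to specify it. An
adaptive controller built on such a model needs guarantees that remain valid
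across the switches. Model reference adaptive control of piecewise linear
systems is studied in \cite{Sang2012}, and multivariable piecewise affine
systems are treated in \cite{Kersting2017}.

For \lone{} adaptive control (see \cite{L1Book}), the corresponding guarantee
is Theorem~9 of \cite{SZH}, a revision of \cite{SZH2019}. It bounds the
distance between the adaptive system and a reference system that knows the
uncertainties. Its proof adjoins a second copy of the filter to the error
dynamics and obtains Lyapunov matrices for that copy from Schur complements.
It then forms a weighted composite Lyapunov function, completes squares in a
$3\times3$ block quadratic form, and runs an induction over the switching
times. The later work \cite{L2F} uses a piecewise-constant adaptive law and
also introduces auxiliary filter states.

This paper proves the theorem without any of these constructions. We subtract
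a linear function of the prediction error from the tracking error. The
difference obeys the reference dynamics with small forcing and small jumps, so
variation of constants finishes the proof. Dwell time and average dwell time
are covered by the same argument.

The tools are known. The Lyapunov estimate for the prediction error is the
standard one from \cite{Cao2006}, applied between resets as in \cite{SZH}. The
use of a left inverse of the input matrix is also taken from \cite{SZH}. The
decay estimate under average dwell time is due to \cite{Hespanha1999}.
Removing a derivative by shifting a state is familiar from reduced-order
observers, and \cite{Ortega2014} shift the input of a non-switched \lone{}
controller by a multiple of the plant state to write it as a perturbed PI
controller. What is added here is the use of such a shift on the switched
error dynamics, including the jumps that the resets produce. Every estimate
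that we need is proved below.

\section{Motivating Examples}\label{sec:motivation}

The idea can be seen on the scalar plant $\dot x=-x+u+\sigma$, with predictor
$\dot{\hat x}=-\hat x+u+\hat\sigma$ and control law $\dot u=-u-\hat\sigma$.
The reference system uses the disturbance $\sigma$ in place of its estimate
$\hat\sigma$. The errors $\tilde x=\hat x-x$, $q=u_\rf-u$ and $e=x-x_\rf$
start from zero and, with $\tilde\sigma=\hat\sigma-\sigma$, satisfy
\begin{equation}\label{eq:scalar}
\dot{\tilde x}=-\tilde x+\tilde\sigma,\quad
\dot q=-q+\tilde\sigma,\quad
\dot e=-e-q .
\end{equation}

\emph{No Switching}\nopagebreak

Fast adaptation makes $\tilde x$ uniformly small, but not $\tilde\sigma$.
However, $\tilde\sigma$ cancels from the equation for $q-\tilde x$. Hence
$q=\tilde x$, and the input error is small as well.

\emph{Resetting the Predictor}\nopagebreak

At a switch, $\tilde x$ is set to zero while $q$ is continuous. The difference
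$q-\tilde x$ jumps by the discarded value of $\tilde x$ and then decays
exponentially. If the switches are spaced apart, these contributions are
dominated by a geometric series. The general proof consists of the same two
observations.

In what follows, $\norm{\cdot}$ is the Euclidean norm or the matrix norm that
it induces, and $\Linf{x}\triangleq\sup_{t\ge0}\norm{x(t)}$. We write
$\ip{X}{Y}\triangleq\trace(X^\top Y)$, $\norm{\cdot}_F$ for the associated
norm, $\II$ for an identity matrix, and $(a;b)$ for a stacked column.
Inequalities between symmetric matrices refer to the semidefinite order.
Signals are right-continuous, and $x(t^-)$ is a left limit. Differential
relations hold almost everywhere between switches.

\section{Performance Bounds for Switching Reference Systems}

\subsection{Problem Formulation}

Let $p:[0,\infty)\to\mathcal I$ be a piecewise constant signal with switching
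times $t_1<t_2<\cdots$, and let $t_0=0<t_1$. The plant is
\begin{equation}\label{eq:plant}
\dot x=A_px+B_p\big(\omega_pu+\theta_p^\top(t)x+\sigma_p(t)\big),
\end{equation}
with $x(0)=x_0$, state $x\in\IR^n$ and input $u\in\IR^m$. The parameters
$\omega_i\in\Omega\subset\IR^{m\times m}$,
$\theta_i(t)\in\Theta\subset\IR^{n\times m}$ and
$\sigma_i(t)\in\Delta\subset\IR^m$ are unknown.

\begin{assum}\label{as:data}
The sets $\Omega$, $\Theta$, $\Delta$ are compact and contain $\II$, $0$, $0$,
respectively. The functions $\theta_i$ and $\sigma_i$ are Lipschitz, uniformly
in $i$. Each $B_i$ has full column rank, and $A_i$, $B_i$ and
$B_i^\dagger\triangleq(B_i^\top B_i)^{-1}B_i^\top$ are bounded uniformly in
$i$.
\end{assum}

\begin{assum}\label{as:dwell}
There are $\tau_d>0$ and $N_0\ge1$ such that the number $N(s,t)$ of switches
in any interval $(s,t]$ is at most $N_0+(t-s)/\tau_d$.
\end{assum}

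This is the average dwell time condition. A signal with dwell time $\tau_d$,
meaning that $t_{k+1}-t_k\ge\tau_d$ for all $k$, satisfies it with $N_0=1$.

The input is generated from a signal $v$ by the filter
$u(s)=-D_0(s)v(s)/s$. If $(A_f,B_f,C_f,D_f)$ realizes $D_0(s)$, this reads
\begin{equation}\label{eq:filter}
\begin{split}
\dot x_f&=A_fx_f+B_fv,\\
\dot x_I&=C_fx_f+D_fv,\qquad u=-x_I,
\end{split}
\end{equation}
with zero initial state. The \emph{reference system} is
\eqref{eq:plant}, \eqref{eq:filter} with
\begin{equation}\label{eq:vref}
v=\omega_pu+\theta_p^\top x+\sigma_p-k_pr,
\end{equation}
where $r$ is a bounded piecewise continuous command and $k_p$ is a feedforward
gain. Its signals carry the subscript ``ref''. In the state
$\bar x\triangleq(x;x_f;x_I)$ it is an affine system, whose matrix in mode $i$
is
\begin{equation}\label{eq:Abar}
\bar A_i(\theta,\omega)\triangleq
\begin{bmatrix}
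A_i+B_i\theta^\top&0&-B_i\omega\\
B_f\theta^\top&A_f&-B_f\omega\\
D_f\theta^\top&C_f&-D_f\omega
\end{bmatrix}
\end{equation}
evaluated at $(\theta_i(t),\omega_i)$. We denote the matrix that is active at
time $t$ by $\bar A(t)$, and its transition matrix by $\Phi(t,s)$.

\begin{assum}\label{as:lyap}
There are symmetric matrices $\bar P_i(\omega)$ and constants $\lambda>0$,
$\mu\ge1$, $a^\star\in(0,1)$ such that, for all $i,j\in\mathcal I$ and
$(\theta,\omega)\in\Theta\times\Omega$,
\begin{gather}
\bar P_i\ge\II,\qquad
\bar A_i^\top\bar P_i+\bar P_i\bar A_i\le-\lambda\bar P_i,\label{eq:flow}\\
\bar P_i(\omega_i)\le\mu\bar P_j(\omega_j),\qquad
\tau_d\ge\frac{\ln\mu}{(1-a^\star)\lambda}.\label{eq:jump}
\end{gather}
\end{assum}

\begin{rem}
These assumptions cover the setting of Theorem~9 in \cite{SZH}, with three
details made explicit. First, the bounded left inverses $B_i^\dagger$ are used
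in the proof there without being listed as a hypothesis. Second, the blocks
$-B_f\omega$ and $-D_f\omega$ are printed there with the opposite sign; the
signs in \eqref{eq:Abar} follow from $u=-x_I$. Third, the inequality
$\bar P_i\le\mu\bar P_j$ is printed without arguments and is applied to the
matrices on the two sides of a switch, which is \eqref{eq:jump}.
Appendix~\ref{app:gain} shows that this reading is needed for the stability of
the reference system itself.
\end{rem}

\subsection{\lone{} Adaptive Control Architecture}

Collect the parameters, their estimates and the regressor as
\[
\Psi_i\triangleq[\,\omega_i\ \ \theta_i^\top\ \ \sigma_i\,],\quad
\hat\Psi\triangleq[\,\hat\omega\ \ \hat\theta^\top\ \ \hat\sigma\,],\quad
\phi\triangleq(u;x;1),
\]
and let $P_i$ be the upper left $n\times n$ block of $\bar P_i(\II)$. With
$\tilde x\triangleq\hat x-x$, the controller of \cite{SZH} consists of the
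filter \eqref{eq:filter} and
\begin{align}
\dot{\hat x}&=A_p\hat x+B_p\hat\Psi\phi,\qquad
\hat x(t_k)=x(t_k),\quad k\ge0,\label{eq:pred}\\
\dot{\hat\Psi}&=\Gamma\Proj\big(\hat\Psi,-B_p^\top P_p\tilde x\phi^\top\big),
\label{eq:adapt}\\
v&=\hat\Psi\phi-k_pr,\label{eq:v}
\end{align}
where $\hat\Psi(0)=[\,\II\ \ 0\ \ 0\,]$ and $\Gamma>0$. The projection acts
separately on the three blocks. Writing
$\tilde\Psi\triangleq\hat\Psi-\Psi_p$, we need only its two usual properties:
\begin{equation}\label{eq:proj}
\norm{\tilde\Psi}_F\le R,\qquad
\ip{\tilde\Psi}{\Proj(\hat\Psi,Y)}\le\ip{\tilde\Psi}{Y}
\end{equation}
for all $Y$, where $R$ depends only on the projection radii. These properties,
and the existence of the closed-loop solution for all $t\ge0$, are verified in
Appendix~\ref{app:proj}.

\subsection{Analysis of the Closed Loop}

Let $\tilde\eta\triangleq\tilde\Psi\phi$,
$\bar e\triangleq\bar x-\bar x_\rf$ and $E\triangleq(0;B_f;D_f)$. The feedback
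\eqref{eq:v} is the feedback \eqref{eq:vref} plus $\tilde\eta$. Therefore
\begin{equation}\label{eq:errors}
\dot{\bar e}=\bar A(t)\bar e+E\tilde\eta,\qquad
\dot{\tilde x}=A_p\tilde x+B_p\tilde\eta .
\end{equation}
Here $\bar e$ is continuous with $\bar e(0)=0$, and $\tilde x(t_k)=0$ for all
$k\ge0$.

\begin{lem}\label{lem:pred}
Under Assumptions~\ref{as:data}--\ref{as:lyap}, let $d$ be a uniform bound on
$\norm{\dot\Psi_i}_F$ and put $\beta\triangleq R^2+2Rd/\lambda$. Then
$\Linf{\tilde x}\le\sqrt{\beta/\Gamma}$.
\end{lem}

\begin{pf}
The first block column of $\bar A_i(0,\II)$ is $(A_i;0;0)$. The upper left
blocks of \eqref{eq:flow} therefore give $P_i\ge\II$ and
$A_i^\top P_i+P_iA_i\le-\lambda P_i$. Let
$V\triangleq\Gamma\tilde x^\top P_p\tilde x+\norm{\tilde\Psi}_F^2$. By
\eqref{eq:adapt} and \eqref{eq:proj},
$\ip{\tilde\Psi}{\dot{\hat\Psi}}\le-\Gamma\tilde x^\top P_pB_p\tilde\eta$,
which cancels the term in $\tilde\eta$ coming from \eqref{eq:errors}. Thus,
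between switches,
\[
\dot V\le-\lambda\Gamma\tilde x^\top P_p\tilde x
-2\ip{\tilde\Psi}{\dot\Psi_p}\le-\lambda(V-\beta).
\]
Each interval starts with $V(t_k)\le R^2\le\beta$, so
$\Gamma\norm{\tilde x}^2\le V\le\beta$ at all times. \hfill$\square$
\end{pf}

To state the main result, define
\[
M_i\triangleq EB_i^\dagger,\qquad G(t)\triangleq\bar A(t)M_p-M_pA_p,
\]
and the constants
\begin{align*}
b&\triangleq\sup_i\norm{M_i},&
g&\triangleq\sup_{i,\theta,\omega}\norm{\bar A_i(\theta,\omega)M_i-M_iA_i},\\
\alpha&\triangleq a^\star\lambda/2,&
K&\triangleq\Big(\mu^{N_0}\sup_i\norm{\bar P_i(\omega_i)}\Big)^{1/2}.
\end{align*}
They are finite by Assumption~\ref{as:data} and by \eqref{eq:jump} with $j$
fixed. None of them depends on $\Gamma$, $x_0$, $r$ or the particular
switching signal.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:lyap} hold. For every $\Gamma>0$, the
plant \eqref{eq:plant} with the controller \eqref{eq:filter},
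\eqref{eq:pred}--\eqref{eq:v} satisfies
\begin{equation}\label{eq:main}
\Linf{x_\rf-x}\le\kappa\sqrt{\frac\beta\Gamma},\quad
\Linf{u_\rf-u}\le\kappa\sqrt{\frac\beta\Gamma},
\end{equation}
where
\[
\kappa\triangleq b+\frac{Kg}{\alpha}
+\frac{Kb\,(N_0+1)}{1-\ee^{-\alpha\tau_d}} .
\]
\end{thm}

\begin{pf}
Along $\dot z=\bar A(t)z$, the form $z^\top\bar P_p(\omega_p)z\ge\norm z^2$
decays at rate at least $\lambda$ between switches and grows by at most the
factor $\mu$ at a switch. By Assumption~\ref{as:dwell} and \eqref{eq:jump},
$\mu^{N(s,t)}\le\mu^{N_0}\ee^{(1-a^\star)\lambda(t-s)}$. Hence
\begin{equation}\label{eq:decay}
\norm{\Phi(t,s)}\le K\ee^{-\alpha(t-s)},\qquad t\ge s\ge0 .
\end{equation}

Now put $w\triangleq\bar e-M_p\tilde x$. Since $M_pB_p=E$, the signal
$\tilde\eta$ cancels between the two equations in \eqref{eq:errors}, leaving
\[
\dot w=\bar A(t)w+G(t)\tilde x,\qquad w(0)=0 .
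\]
At a switch $\bar e$ is continuous and $\tilde x$ is reset to zero, so $w$
jumps by $(M_p\tilde x)(t_k^-)$. Variation of constants gives
\begin{equation}\label{eq:formula}
\begin{split}
\bar e(t)={}&(M_p\tilde x)(t)+\int_0^t\Phi(t,s)G(s)\tilde x(s)\,ds\\
&+\sum_{0<t_k\le t}\Phi(t,t_k)\,(M_p\tilde x)(t_k^-).
\end{split}
\end{equation}
For each integer $j\ge0$, at most $N_0+1$ switches satisfy
$j\tau_d\le t-t_k<(j+1)\tau_d$. Consequently,
\[
\sum_{0<t_k\le t}\ee^{-\alpha(t-t_k)}\le\frac{N_0+1}{1-\ee^{-\alpha\tau_d}} .
\]
Taking norms in \eqref{eq:formula} and using \eqref{eq:decay}, we obtain
$\Linf{\bar e}\le\kappa\Linf{\tilde x}$. Both $x-x_\rf$ and $u_\rf-u$ are
blocks of $\bar e$, so Lemma~\ref{lem:pred} yields \eqref{eq:main}.
\hfill$\square$
\end{pf}

\begin{rem}
(The original statement) Theorem~9 of \cite{SZH} asserts that the two errors
are at most $\kappa_1\beta_{\tilde x}/\Gamma$ and
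$\kappa_2\beta_{\tilde x}/\Gamma$ for some positive $\kappa_1,\kappa_2$. Like
$\beta$, the constant $\beta_{\tilde x}>0$ measures the uncertainty and does
not depend on $\Gamma$.\footnote{The formula given there for
$\beta_{\tilde x}$ vanishes only if $\Theta=\{0\}$, $\Delta=\{0\}$ and
$\trace(\omega-\II)=0$ on $\Omega$. If also $\Omega=\{\II\}$, both errors are
zero. Otherwise the trace fails to measure $\omega-\II$ and has to be replaced
by a norm, as is done in $R$.} This assertion follows from \eqref{eq:main}
with $\kappa_1=\kappa_2=\kappa\sqrt{\beta\Gamma}/\beta_{\tilde x}$. In
general neither constant can be chosen independently of $\Gamma$, as
Section~\ref{sec:example} shows. The order in \eqref{eq:main} is also the one
intended in \cite{SZH}: the proof there estimates the \emph{squared} error by
a multiple of $1/\Gamma$, and the discussion after it refers to the square
root.
\end{rem}

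\begin{rem}\label{rem:ues}
(Other stability tests) Condition \eqref{eq:jump} serves only to establish
\eqref{eq:decay}. It can therefore be replaced by any other guarantee that the
reference system is uniformly exponentially stable, with $K$ and $\alpha$
taken from that guarantee.
\end{rem}

\section{Results for a Scalar Example}\label{sec:example}

We return to the system of Section~\ref{sec:motivation} to test how tight
Theorem~\ref{thm:main} is. Nothing in this section is needed for its proof.

Take two identical modes with $A_i=-1$, $B_i=1$ and $\sigma_i\equiv1$. Let
$D_0(s)=1$, $r=0$, $x_0=0$, $\Delta=[-2,2]$, $\Theta=\{0\}$ and
$\Omega=\{1\}$, so that only $\hat\sigma$ is adapted. This linear special case
of \lone{} control is discussed, without switching, in \cite{Kharisov2014}.
Examples of the same kind are used in \cite{Rodrigues2026} to show that the
order $\Gamma^{-1/2}$ is attained by a different adaptive architecture.

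Here
$\bar A_i=\left[\begin{smallmatrix}-1&-1\\0&-1\end{smallmatrix}\right]$, and
Assumption~\ref{as:lyap} holds for every $\tau_d>0$ with $\bar P_i=\II$ and
$\lambda=\mu=1$. The errors satisfy \eqref{eq:scalar}. Under the unprojected
law $\dot{\hat\sigma}=-\Gamma\tilde x$, the quantity
$\Gamma\tilde x^2+\tilde\sigma^2$ starts at $1$ and never increases, also at
resets. Thus $0\le\hat\sigma\le2$, and the projection never acts.

\begin{prop}
The following hold for this example.

(i) With a single switch at $t_1=1$, there are arbitrarily large $\Gamma$ for
which
\[
\Linf{u_\rf-u}\ge\frac{\ee^{-1/2}}{\sqrt\Gamma},\quad
\Linf{x_\rf-x}\ge\frac{\ee^{-3/2}}{\sqrt\Gamma}-\frac2\Gamma .
\]

(ii) For any $\Gamma>0$, if $t_k=kh$ with $0<h\le1/(2\Gamma)$, then
$\Linf{u_\rf-u}\ge(1-\ee^{-1})/2$.
\end{prop}

\begin{pf}
(i) Let $\Gamma=\nu^2+1/4$, where $\nu$ is a positive odd multiple of $\pi/2$.
On $[0,1)$ we have $\ddot{\tilde x}+\dot{\tilde x}+\Gamma\tilde x=0$ with
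$\tilde x(0)=0$ and $\dot{\tilde x}(0)=-1$, so
\[
q(t)=\tilde x(t)=-\nu^{-1}\ee^{-t/2}\sin\nu t .
\]
Hence $|q(1)|=\ee^{-1/2}/\nu\ge\ee^{-1/2}/\sqrt\Gamma$, which is the first
bound. For $t\ge1$ we have $q(t)=\tilde x(t)+\ee^{1-t}q(1)$. Substituting
$\tilde x=-\dot{\hat\sigma}/\Gamma$ gives
\[
e(2)=-\int_0^2\ee^{s-2}q\,ds
=-\ee^{-1}q(1)+\frac1\Gamma\int_0^2\ee^{s-2}\dot{\hat\sigma}\,ds .
\]
The last integral equals $\hat\sigma(2)-\int_0^2\ee^{s-2}\hat\sigma\,ds$ and so
lies in $[-2,2]$. The second bound follows.

(ii) Since $|\tilde\sigma|\le1$ and $\tilde x$ is reset every $h$ units of
time, $|\tilde x|\le h$. On $[0,1]$ this gives $\hat\sigma\le\Gamma h\le1/2$,
that is, $\tilde\sigma\le-1/2$. By \eqref{eq:scalar},
$q(1)\le-(1-\ee^{-1})/2$. \hfill$\square$
\end{pf}

Part (i) shows that the exponent of $\Gamma$ in \eqref{eq:main} is optimal for
both signals. The leading term of $e(2)$ comes from the reset, that is, from
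the sum in \eqref{eq:formula}. This sum has no counterpart in the estimate of
\cite{SZH}. Part (ii) shows that a bound tending to zero with $1/\Gamma$
cannot be uniform as $\tau_d\to0$, even when a common Lyapunov matrix exists.
Frequent resets erase the signal that drives the adaptation.

\section{Conclusion}

Under Assumptions~\ref{as:data}--\ref{as:lyap}, the performance bounds of the
switched \lone{} controller follow from the standard prediction error estimate
and the substitution $w=\bar e-EB_p^\dagger\tilde x$. No auxiliary filter or
composite Lyapunov function is required. The resulting formula accounts for
the predictor resets, applies under average dwell time, and gives the optimal
order in the adaptation gain.

\appendix

\section{Properties of the Projection Operator}\label{app:proj}

We use the operator of \cite{SZH}, with the Frobenius inner product on matrix
blocks. For one block $a$ of $\hat\Psi$, choose a radius $\rho>0$ and a
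tolerance $\epsilon>0$ such that
\[
f(a)\triangleq\frac{(1+\epsilon)\norm a_F^2-\rho^2}{\epsilon\rho^2}
\]
is nonpositive on the corresponding uncertainty set. With
$c_+\triangleq\max\{c,0\}$,
\[
\Proj(a,y)\triangleq y-f(a)_+\,\ip{a}{y}_+\,\frac{a}{\norm a_F^2},
\]
where the correction is zero whenever $f(a)\le0$. A block whose uncertainty
set is a single point may instead be held at that point, as in
Section~\ref{sec:example}. It then contributes nothing to \eqref{eq:proj}.

If $\norm a_F\ge\rho$, then $f(a)\ge1$ and $\ip{a}{\Proj(a,y)}\le0$. The
estimate starts in the ball of radius $\rho$ and therefore stays there. The
true value $a^*$ lies in the same ball, so $\norm{a-a^*}_F\le2\rho$. If the
correction is nonzero, then $f(a)>0\ge f(a^*)$, so $\norm a_F>\norm{a^*}_F$
and $\ip{a-a^*}{a}\ge0$. Hence $\ip{a-a^*}{\Proj(a,y)-y}\le0$ in all cases.
Summing over the blocks gives \eqref{eq:proj}, with $R^2$ equal to the sum of
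the values $4\rho^2$.

The operator is locally Lipschitz, so the closed loop has a unique local
solution after each switch. Given the bounded signal $\hat\Psi(t)$, the
equations for $(\bar x;\hat x)$ are affine with locally bounded coefficients,
which excludes finite escape. Bounded intervals contain finitely many
switches, so the solution exists for all $t\ge0$.

\section{Gain-Dependent Lyapunov Matrices}\label{app:gain}

If $\omega_i$ does not depend on $i$, or if $\bar P_i$ does not depend on
$\omega$, the first inequality in \eqref{eq:jump} follows from the comparison
$\bar P_i(\omega)\le\mu\bar P_j(\omega)$ at equal arguments. In general, that
comparison does not make the reference system stable.

To see this, take two modes with $A_i=-1$, $B_i=1$, $\Theta=\{0\}$,
$\Omega=[1,4]$ and $D_0(s)=1/(s+\delta)$, where $\delta>0$. The matrix
$\bar A_i(0,\omega)$ does not depend on $i$ and has characteristic polynomial
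$(s+1)(s^2+\delta s+\omega)$. For some $\lambda>0$, the matrix
$\bar A_i(0,\omega)+\frac\lambda2\II$ is therefore Hurwitz on all of $\Omega$.
Scaled solutions of its Lyapunov equation give
$\bar P_1(\omega)=\bar P_2(\omega)$ satisfying \eqref{eq:flow}. The comparison
at equal arguments then holds with $\mu=1$, which would allow any positive
dwell time.

Now alternate between $\omega_1=1$ for a time $\pi/2$ and $\omega_2=4$ for a
time $\pi/4$. The unforced filter obeys
$\ddot x_I+\delta\dot x_I+\omega_px_I=0$. At $\delta=0$, its transition matrix
over one period is
\[
\begin{bmatrix}0&1/2\\-2&0\end{bmatrix}
\begin{bmatrix}0&1\\-1&0\end{bmatrix}=\diag(-1/2,\,-2).
\]
By continuity, the reference system is unstable for small $\delta>0$. This
case is excluded in \cite{SZH}, where the reference system is assumed to be
stable. Whenever it is known to be uniformly exponentially stable,
Remark~\ref{rem:ues} gives \eqref{eq:main} with no comparison between the
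matrices $\bar P_i$.

\end{document}
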